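# Beyond Root-$n$ in Functional Mixed Effects Models: Covariance-Specific Minimax Rates and Two Sampling Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Root-$n$ is usually regarded as the best rate for estimating fixed-effect functions from dense functional data. This is a worst-case statement over spatial covariances. We study the minimax risk for each covariance separately, in a functional mixed effects model with $n$ subjects, boundedly many visits, $M$ equispaced locations and homoscedastic measurement error. The fixed effects lie in a known Sobolev ball of integer order $\nu\ge2$, and the latent curves have mean-square smoothness $\alpha\in[1/2,\nu-1/2]$. The design is nondegenerate, and a positive fraction of subjects have more visits than random effects. Upper risk bounds assume sub-Gaussian data; lower bounds and confidence bands assume Gaussian data.

Two thresholds appear. If $n^{1/(2\nu)}\ll M\ll n^{\alpha/(\nu-\alpha)}$, the minimax squared error has order $1/n$ whenever the visit-level variance is bounded below, and we find its constant. For larger $M$ it falls to $(nM)^{-(1-\alpha/\nu)}$ when the latent curves have finitely many rough loadings, and this is the fastest possible rate. One estimator can attain the known-covariance minimax rate simultaneously for all covariances if and only if $M=O(n^{2\alpha})$. We construct such an estimator, together with honest simultaneous confidence bands that can have width $o(n^{-1/2})$.

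*Key words and phrases:* Functional response; generalized least squares; minimax risk; mixed effects; phase transition; simultaneous confidence band.

## 1. Introduction

Longitudinal imaging studies record a curve at each of a few visits, often on a grid much larger than the number of subjects. Zhu et al. (2019) developed estimation and inference for the functional mixed effects model (FMEM) of such data, with efficient estimation of the fixed-effect function $\beta$ as their main goal. Their estimator weights the visits at each location and then smooths over locations. Appealing to Lin and Carroll (2001), they ignore the dependence between locations. The resulting variance has order $1/n$ however large $M$ is.

This agrees with the accepted theory for dense functional data (Cai and Yuan, 2011; Zhang and Wang, 2016; Berger, Hermann and Holzmann, 2023). Once $M$ passes a threshold, the rate is root-$n$ and further sampling of each curve is thought to bring nothing. The supporting lower bounds, however, are worst-case over the covariance. They do not say what is possible for the covariance that generated the data.

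To see the difference, suppose that each curve varies by $\zeta g(s)$, with a random score $\zeta$ and a fixed loading $g$. An average of $n$ curves has error $\bar\zeta g$, which a smoother retains. If $g$ has fine detail that $\beta$ cannot have, this detail measures $\bar\zeta$, and the error can be subtracted at every scale. Zhu et al. require two derivatives of $\beta$ but only Lipschitz sample paths, so their assumptions leave room for this.

Three questions follow: (i) how small the risk can be for a given covariance, (ii) when that risk can be attained without knowing the covariance, and (iii) whether the gain carries over to confidence bands. The table gives our answers to (i) and (ii) for $\nu=2$ and $\alpha=1$, under the assumptions of Section 3.1 and with the visit-level variance bounded below.

| Grid size | Minimax squared error with known covariances | Attainable uniformly without knowing them? |
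|---|---|---|
| $n^{1/4}\ll M\ll n$ | Order $1/n$ for every covariance, with an explicit constant | Yes, including the constant |
| $n\ll M\lesssim n^2$ | Between $(nM)^{-1/2}$ and $1/n$; both ends occur | Yes, up to a constant factor |
| $M\gg n^2$ | The same range | No |

Several ingredients are classical.

- Wang (2003) showed that within-cluster dependence can improve the constant in nonparametric regression. Loewinger et al. (2026) use spatial and temporal working covariances, with theory for a fixed grid and basis.
- The role of the reproducing kernel Hilbert space of a known noise covariance goes back to Parzen (1961). Delaigle and Hall (2012) exploit it for near-perfect classification.
- Linear minimax estimation over ellipsoids, and its near-optimality, are treated by Pilz (1986) and Pathak, Wainwright and Xiao (2024). Lemma 1 is a version of their results.
- That weights can be learned from a sample proportional to the dimension is familiar from Reed, Mallett and Brennan (1974). Our bands allow for worst-case bias, as in Donoho (1994).

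To our knowledge, the two thresholds are new, as is the attainment of covariance-specific rates faster than root-$n$ from noisy discrete data with unknown covariances.

## 2. Functional Mixed Effects Model

### 2.1 Model Setup

For $i\le n$, $j\le T_i$ and $s_m=(m-1/2)/M$, $m\le M$, we observe
$$y_{ij}(s_m)=x_{ij}^T\beta(s_m)+z_{ij}^Tb_i(s_m)+e_{ij,G}(s_m)+e_{ij,L}(s_m).\tag{2.1}$$
The covariates $x_{ij}\in\mathbb R^{p_x}$ and $z_{ij}\in\mathbb R^{p_z}$ are fixed, and they form the rows of $X_i$ and $Z_i$. The $b_i$ are random effects, the $e_{ij,G}$ are visit-level curves, and the $e_{ij,L}(s_m)$ are measurement errors with variance $\sigma^2$.

Curves are elements of $\mathbb H=\mathbb R^M$, with $\langle f,g\rangle=M^{-1}\sum_mf(s_m)g(s_m)$ and $\|f\|_\infty=\max_m|f(s_m)|$. Matrices act on vectors of curves in the natural way, and operators on $\mathbb H$ act componentwise. We write $f^{\otimes2}=\langle f,\cdot\rangle f$, $P^\perp=I-P$, and $\preceq$ for the order of quadratic forms. Let $P_K$ project onto the first $K$ functions of the basis $1,\sqrt2\cos(\pi ks)$, $1\le k<M$, which is orthonormal on the grid.

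Let $\Sigma_b$ and $\Sigma_e$ be the covariance operators of $b_i$ and $e_{ij,G}$. Put $\tau=\sigma^2/M$ and $S=\Sigma_e+\tau I$. Then $y_i=(y_{ij})_{j\le T_i}$ has covariance
$$\Sigma_i=Z_i\Sigma_bZ_i^T+I_{T_i}\otimes S .$$
With $\mathbb X=\sum_iX_i^TX_i$, define
$$V=\Big(\sum_iX_i^T\Sigma_i^{-1}X_i\Big)^{-1},\qquad V_0=\mathbb X^{-1}\otimes\tau I,\qquad V^\circ=V-V_0 .$$
Thus $V$ is the covariance of the generalized least squares (GLS) estimator that uses all locations jointly, and $V_0$ is its value when only measurement error is present.

The parameter set is the Sobolev ball
$$\Theta=\Big\{\beta:\ \sum_{k=0}^{\nu}\int_0^1|\beta^{(k)}(s)|^2ds\le r^2\Big\}.$$
Its restriction to the grid, also denoted by $\Theta$, is an ellipsoid $\{\langle\beta,\mathcal A\beta\rangle\le r^2\}$ with $\mathcal A\succ0$. The loss is $\|\hat\beta-\beta\|^2$.

We use two benchmarks, both for a statistician who knows $(\Sigma_b,\Sigma_e,\sigma^2)$. The first, $R_*$, is the minimax risk over $\Theta$ among all estimators when the data are Gaussian. The second is
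$$R_L=R_L(V)=\min_F\Big\{\max_{\beta\in\Theta}\|(I-F)\beta\|^2+\operatorname{tr}(FVF^T)\Big\}.\tag{2.2}$$
By the Gauss–Markov theorem, a linear estimator with mean $F\beta$ has covariance at least $FVF^T$. Hence $R_L$ is the minimax risk among linear estimators.

### 2.2 Estimation Procedure

Call a subject *informative* if $T_i>p_z$ and $Z_i^TZ_i\succeq c_0I$. For such a subject, let $Z_i^+=(Z_i^TZ_i)^{-1}Z_i^T$. Let the columns of $W_i$ be an orthonormal basis of $\ker Z_i^T$, and let $w_i$ be the first column. Given a small $\delta$, set
$$N=\lceil\delta n\rceil,\qquad K_0=\lceil\delta^3n\rceil,\qquad n_B=p_x(p_z+1)+1 .$$
Take $K=K_0$ if $K_0\le M/2$, and $K=M$ otherwise. Write $P=P_K$.

**Step (I): Choose training subjects.** For each informative subject, let $v_i$ list the entries of $Z_i^+X_i$ and $W_i^TX_i$, the latter padded with zero rows to a common size. Compute the leverages $\ell_i=v_i^T(\sum_kv_kv_k^T)^+v_i$. The training set $\mathcal T$ consists of the $Nn_B$ informative subjects with the smallest leverages.

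**Step (II): Estimate the covariances.** Divide $\mathcal T$ into $N$ blocks of size $n_B$. In block $t$, choose a unit vector $(a_i)$ with $\sum a_iZ_i^+X_i=0$ and $\sum a_iw_i^TX_i=0$. This is possible because there are $n_B-1$ equations. Put
$$\xi_t=\sum a_iZ_i^+y_i,\qquad \eta_t=\sum a_iw_i^Ty_i,\qquad G_t=\sum a_i^2(Z_i^TZ_i)^{-1}.$$
The contrasts $\xi_t$ and $\eta_t$ are free of $\beta$, with covariances $\Sigma_b+G_t\otimes S$ and $S$. With $\bar G=N^{-1}\sum_tG_t$, define
$$\hat S=\frac1N\sum_t(P\eta_t)^{\otimes2}+\hat\tau P^\perp,\qquad \hat\tau=\frac{\sum_t\|P^\perp\eta_t\|^2}{N(M-K)},$$
$$\hat\Sigma_b=\frac1N\sum_t(P\xi_t)^{\otimes2}-\bar G\otimes P\hat SP,\qquad \hat\Sigma_i=Z_i\hat\Sigma_bZ_i^T+I_{T_i}\otimes\hat S .$$
The term in $\hat\tau$ is absent when $K=M$.

**Step (III): Apply GLS to the other subjects.** Compute
$$\hat V=\Big(\sum_{i\notin\mathcal T}X_i^T\hat\Sigma_i^{-1}X_i\Big)^{-1},\qquad \tilde\beta=\hat V\sum_{i\notin\mathcal T}X_i^T\hat\Sigma_i^{-1}y_i .$$

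**Step (IV): Filter.** Let $\hat F$ solve (2.2) with $\hat V$ in place of $V$. The estimator $\hat\beta$ is the projection of $\hat F\tilde\beta$ onto $\Theta$. If a matrix to be inverted in Step (III) is not positive definite, set $\hat\beta=0$.

**Remark 1:** The filter $\hat F$ is generally not a local smoother. It uses the high frequencies of $\tilde\beta$ to correct the low ones.

### 2.3 Computational Complexity

The cosine transforms cost $O(nM\log M)$. Steps (II) and (III) invert only matrices of order $O(K)=O(n)$. Step (IV) is the semidefinite program that minimizes $r^2t+\operatorname{tr}(F\hat VF^T)$ subject to $(I-F)^T(I-F)\preceq t\mathcal A$.

## 3. Theoretical Results

### 3.1 Assumptions

**(A.1)** $T_i\le T_0$, $|x_{ij}|+|z_{ij}|\le C_0$, and $\mathbb X\succeq c_0nI$.

**(A.2)** At least $c_0n$ subjects are informative.

**(A.3)** The $b_i$, $e_{ij,G}$ and $e_{ij,L}(s_m)$ are mutually independent with mean zero, and identically distributed within each of the three families. Every linear functional of each has sub-Gaussian norm at most $C_0$ times its standard deviation. Also $c_0\le\sigma^2\le C_0$.

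**(A.4)** $E\|b_i\|^2+E\|e_{ij,G}\|^2\le C_0$, and for $1\le k\le M$,
$$E\|P_k^\perp b_i\|^2+E\|P_k^\perp e_{ij,G}\|^2\le C_0k^{-2\alpha}.$$

**(A.5)** $\beta\in\Theta$, where $r$ and the integer $\nu\ge2$ are known, and $1/2\le\alpha\le\nu-1/2$.

**Remark 2:** For $\alpha\le1$, Jackson's theorem shows that the tail bound in (A.4) holds for processes that are Hölder-$\alpha$ in mean square. No eigengap, rank, stationarity or separability condition is imposed. Subjects with a single visit are allowed, and the covariances may change with $n$ and $M$.

The constants $c,C$ depend only on $p_x$, $p_z$ and the constants in the assumptions in force. Limits are taken as $n\to\infty$ unless stated otherwise.

### 3.2 Asymptotics of Estimation Procedure

The first theorem compares $\hat\beta$ with the benchmarks for every covariance at once.

**Theorem 1.** *Under (A.1)–(A.5), $R_*\le R_L\le\pi^2R_*$. There are constants $\delta_0,n_0$ such that, for $n\ge n_0$, $n^{-1/6}\le\delta\le\delta_0$ and all $M$,*
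$$\sup_{\beta\in\Theta}E\|\hat\beta-\beta\|^2\le(1+C\delta)\big\{1+C(M/K_0^{2\alpha})^{1/2}\big\}^4R_L+Ce^{-\sqrt n}.\tag{3.1}$$
*Consequently, uniformly over the covariances:*

*(i) If $M=O(n^{2\alpha})$ and $\delta$ is fixed, the risk is $O(R_*)$.*

*(ii) If $M=o(n^{2\alpha})$, and $\delta\to0$ slowly enough that $M\le\delta^2K_0^{2\alpha}$, the risk is at most $\{1+O(\delta)\}R_L$.*

The comparison is multiplicative, so it remains informative when $R_*$ is far below $1/n$. The restriction on $M$ cannot be relaxed. For Gaussian data, define the price of not knowing the covariances by
$$\mathcal P_{n,M}=\inf_{\check\beta}\ \sup_{\Sigma_b,\Sigma_e,\sigma^2}\ \frac{\sup_{\beta\in\Theta}E\|\check\beta-\beta\|^2}{R_*}.$$
The infimum is over all estimators, and the supremum is over all covariances satisfying (A.3) and (A.4).

**Theorem 2.** *Under (A.1)–(A.5), $\mathcal P_{n,M}$ is bounded if and only if $M=O(n^{2\alpha})$. If $M/n^{2\alpha}\to\infty$, there is a family of Gaussian models with $\Sigma_b=0$ and rank-one $\Sigma_e$ on which $R_*=o(1/n)$ uniformly, while every estimator has worst-case risk at least $c/n$ over the family and $\Theta$.*

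We next determine how small $R_*$ can be. Put
$$\varrho_{n,M}=\min\{n^{-1},(nM)^{-(1-\alpha/\nu)}\},\qquad h_*=(nM)^{-1/(2\nu)} .$$
For a lag $h$ that is a multiple of $1/M$, let $\Delta_hf(s)=\sum_{k=0}^\nu(-1)^k\binom\nu kf(s+kh)$ at grid points with $s+\nu h<1$, and let it be zero elsewhere. The following condition says that, apart from a remainder, the latent curves have rough loadings.

**(R)** There are a lag $h\asymp h_*$ and a subspace $\mathcal V\subset\mathbb H$ of bounded dimension such that $\|\Delta_hg\|\ge ch^\alpha\|g\|$ for all $g\in\mathcal V$. Each component of $b_i$, and each $e_{ij,G}$, is the sum of a $\mathcal V$-valued curve and a mean-zero remainder $D$. The remainders are independent across subjects and satisfy $E\|D\|^2+h^{-2\alpha}E\|\Delta_hD\|^2\le\varepsilon$.

**Theorem 3.** *Under (A.1)–(A.5), the following hold uniformly over the covariances, for large $n$.*

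*(i) If $n^{1/(2\nu)}\ll M\ll n^{\alpha/(\nu-\alpha)}$, then both $R_*$ and $R_L$ equal $\operatorname{tr}V^\circ+o(1/n)$. With $\delta$ as in Theorem 1(ii), the risk of $\hat\beta$ is at most $\operatorname{tr}V^\circ+o(1/n)$.*

*(ii) Always $R_L\le C/n$. If $E\|e_{ij,G}\|^2$ is bounded below, then $R_*\ge c\varrho_{n,M}$.*

*(iii) If $M\ge n^{\alpha/(\nu-\alpha)}$ and (R) holds, then $R_L\le C(\varrho_{n,M}+\varepsilon/n)$. For every such $M$, some covariance satisfies (A.4) and (R) with $\varepsilon=0$ and has $E\|e_{ij,G}\|^2$ bounded below.*

Thus, when the visit-level variance is bounded below, root-$n$ can be beaten for some covariance exactly when $M\gg n^{\alpha/(\nu-\alpha)}$. Combining Theorems 1 and 3 gives the main consequence. Under (R) with $\varepsilon=0$, and for $n^{\alpha/(\nu-\alpha)}\ll M\lesssim n^{2\alpha}$,
$$\sup_{\beta\in\Theta}E\|\hat\beta-\beta\|^2=O\{(nM)^{-(1-\alpha/\nu)}\}=o(1/n).\tag{3.2}$$
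The estimator is not told $\mathcal V$, or whether (R) holds.

The next result identifies the mechanism for covariances of any rank. It concerns the known-covariance risk only.

**Theorem 4.** *Fix $\sigma^2>0$ and continuous covariance functions on $[0,1]$. Let $\mathcal H_i$ be the reproducing kernel Hilbert space of $U_i=(z_{ij}^Tb_i+e_{ij,G})_{j\le T_i}$.*

*(i) Fix $n$ with $\mathbb X\succ0$. Then $R_*\to0$ as $M\to\infty$ if and only if $f=0$ is the only $f\in\Theta$ with $X_if\in\mathcal H_i$ for all $i$.*

*(ii) Suppose (A.1) holds and the reproducing kernel Hilbert space of $e_{ij,G}$ contains a nonzero function with finite Sobolev norm of order $\nu$. Then $R_*\ge c/n$ for all $n$ and all large $M$, where $c$ also depends on that function.*

### 3.3 Asymptotics of Inference Procedure

Fix a coefficient $\beta_l$ and a level $1-\gamma$. For a linear map $F:\mathbb H^{p_x}\to\mathbb H$, let $q(F,V)$ be the $(1-\gamma)$ quantile of $\|FG\|_\infty$, where $G\sim N(0,V)$. Define
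$$w(V)=\min_F\Big\{\max_{\beta\in\Theta}\|F\beta-\beta_l\|_\infty+q(F,V)\Big\}.$$
This is the smallest half-width available to a band that is centered at a linear estimator, allows for worst-case bias, and uses the true covariances.

Let $\hat w=w\{(1+\sqrt\delta)\hat V\}$, and let $\hat F_l$ be a corresponding minimizer. Our band is $\hat F_l\tilde\beta\pm\hat w$. It is defined arbitrarily if Step (III) fails.

**Theorem 5.** *Assume (A.1)–(A.5), Gaussian data, and the conditions of Theorem 1(ii). For large $n$, uniformly over $\Theta$ and the covariances,*
$$P\big(\|\hat F_l\tilde\beta-\beta_l\|_\infty\le\hat w\big)\ge1-\gamma-Ce^{-\sqrt n},\qquad P\big\{\hat w\le(1+C\sqrt\delta)w(V)\big\}\ge1-Ce^{-\sqrt n}.$$
*Suppose also that $M\ge n^{\alpha/(\nu-\alpha)}$, that (R) holds with $\varepsilon=0$, and that $\|g\|_\infty\le C\|g\|$ on $\mathcal V$. Then $w(V)\le C_\gamma(\varrho_{n,M}\log n)^{1/2}$.*

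**Remark 3:** We do not treat adaptation to an unknown $\Theta$. Outside the range of Theorem 3(i), $R_*$ is determined only up to a constant factor. Theorem 2 rules out uniform attainment for $M\gg n^{2\alpha}$, but not attainment for particular covariances.

## 4. Examples

Throughout this section, $\nu=2$ and the scores are Gaussian.

**Example 1 (regional random effects).** Suppose the latent curves lie in the span of $1(s>t_k)$ for finitely many distinct points $t_k\in(0,1)$. Their $k$th cosine coefficients are $O(1/k)$, so (A.4) holds with $\alpha=1/2$. For small $h$, a jump of size $a$ contributes at least $a^2h$ to $\|\Delta_hg\|^2$, so (R) holds with $\varepsilon=0$.

For $n^{1/3}\ll M\lesssim n$, the risk of $\hat\beta$ is $O\{(nM)^{-3/4}\}$. At $M=n$ this is $O(n^{-3/2})$. For $n^{1/3+\epsilon}\le M\ll n$, with any fixed $\epsilon>0$, the band has width $o(n^{-1/2})$. Adding a Brownian component with variance $\varepsilon$ adds only $O(\varepsilon/n)$ to the risk bound.

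**Example 2 (differentiable paths).** Let $1<\alpha<3/2$, and let all latent curves be multiples of
$$g(s)=1+\sum_{j\ge1}a^{-j\alpha}\cos(\pi a^js),$$
where $a$ is a large integer. This function is continuously differentiable. It satisfies (A.4), because the terms with $a^j\ge k$ have total amplitude $O(k^{-\alpha})$.

To check (R), take $a^{-j}\asymp h_*$ and $h\in[a^{-j}/2,a^{-j}]$. The $j$th term contributes at least $a^{-j\alpha}$ to $\|\Delta_hg\|$ for large $n$. The others contribute at most $Ca^{-j\alpha}(a^{\alpha-2}+a^{-\alpha})$, which is less than half as much for large $a$.

At $M\asymp n^{2\alpha}$, the exponent of $n$ in (3.2) is $-(1+2\alpha)(1-\alpha/2)$, which tends to $-3/2$ as $\alpha\downarrow1$. The estimator of Zhu et al. (2019) has variance of exact order $1/n$, by their Theorem 1. It therefore loses a polynomial factor for a fixed covariance with Lipschitz paths.**Example 3 (infinite rank).** Suppose the latent curves have the form $\sum_k\lambda_k\zeta_k|s-t_k|$, with independent standard scores, distinct $t_k\in(0,1)$ and $\sum|\lambda_k|<\infty$. Each component of an element of $\mathcal H_i$ has the form $\sum_k a_k|s-t_k|$ with $\sum|a_k|<\infty$. Its second derivative is purely atomic, so its Sobolev norm is finite only if it is zero. By Theorem 4(i), $R_*\to0$ as $M\to\infty$, even with $n$ fixed.

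**Example 4 (no gain in rate).** Theorem 4(ii) applies when $e_{ij,G}$ is Brownian motion. It also applies to the polynomial loadings in the simulations of Zhu et al. (2019). In these cases root-$n$ is the correct rate for all large $M$.

## Appendix

### The Benchmarks

For $Q\succeq0$, put
$$\Phi(Q,V)=\min_F\operatorname{tr}\{(I-F)Q(I-F)^T+FVF^T\},\qquad \Phi_r(V)=\max_{Q\succeq0,\ \operatorname{tr}(\mathcal AQ)\le r^2}\Phi(Q,V).$$
The minimum is attained at $F=Q(Q+V)^{-1}$. It equals $\operatorname{tr}A$, where
$$0\preceq A=Q-Q(Q+V)^{-1}Q=V-V(Q+V)^{-1}V.\tag{B.1}$$

**Lemma 1.** *We have $R_L=\Phi_r(V)$ and $\Phi_{r/\pi}(V)\le R_*\le R_L\le\pi^2\Phi_{r/\pi}(V)$. Moreover,*
$$R_L\ge\|f\|^2/(1+\langle f,V^{-1}f\rangle)\quad\text{for every }f\in\Theta.\tag{B.2}$$

*Proof.* The admissible $Q$ form the convex hull of $\{\beta^{\otimes2}:\beta\in\Theta\}$, which is compact. The objective is linear in $Q$ and convex in $F$, so the minimax theorem gives $R_L=\Phi_r(V)$. Taking $Q=f^{\otimes2}$ gives (B.2). Also $\Phi(\pi^2Q,V)\le\pi^2\Phi(Q,V)$, and $R_*\le R_L$ by definition.

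For the remaining inequality, take an admissible $Q\succ0$ and write $Q^{1/2}\mathcal AQ^{1/2}=O\operatorname{diag}(d_k)O^T$ with $O$ orthogonal. Let $\beta=Q^{1/2}O\zeta$, where the $\zeta_k$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Then $\langle\beta,\mathcal A\beta\rangle\le\sum d_k\le r^2$, so this prior is supported on $\Theta$. Its Fisher information is $\pi^2Q^{-1}$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk matrix below by the inverse of the sum of the data and prior informations. Hence
$$R_*\ge\operatorname{tr}(V^{-1}+\pi^2Q^{-1})^{-1}=\Phi(Q/\pi^2,V).$$
Singular $Q$ follow by continuity. ∎

**Lemma 2.** *Let $\Gamma\succeq0$, let $\Lambda\succeq tI$ with $t>0$, and let $P$ be an orthogonal projection with $\|P^\perp\Gamma P^\perp\|\le\lambda t$. Then*
$$(1+\sqrt\lambda)^{-2}(P\Gamma P+\Lambda)\preceq\Gamma+\Lambda\preceq(1+\sqrt\lambda)^2(P\Gamma P+\Lambda).$$

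*Proof.* Let $|f|_1$ and $|f|_0$ be the norms defined by $\Gamma+\Lambda$ and $P\Gamma P+\Lambda$. The triangle inequality gives
$$\big||f|_1-|f|_0\big|\le\|\Gamma^{1/2}P^\perp f\|\le\sqrt{\lambda t}\,\|f\|\le\sqrt\lambda\min(|f|_1,|f|_0).\qquad∎$$

### Proof of Theorem 1

**Lemma 3.** *Let $J_i=X_i^T\Sigma_i^{-1}X_i$. For all covariances, $\sum_{i\in\mathcal T}J_i\preceq C\delta\sum_iJ_i$.*

*Proof.* For an informative subject, the map $y_i\mapsto(Z_i^+y_i,W_i^Ty_i)$ is invertible. The two parts are uncorrelated, with covariances $\Sigma_b+(Z_i^TZ_i)^{-1}\otimes S$ and $I\otimes S$. The eigenvalues of $Z_i^TZ_i$ lie in $[c,C]$. Hence, for each $f$, the form $\langle f,J_if\rangle$ is within constant factors of
$$\langle Z_i^+X_if,(\Sigma_b+I\otimes S)^{-1}Z_i^+X_if\rangle+\langle W_i^TX_if,(I\otimes S^{-1})W_i^TX_if\rangle .$$
This is a nonnegative quadratic form in $v_i$, and the form does not depend on $i$.

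The leverages sum to at most $T_0p_x$. The $Nn_B$ smallest, out of at least $c_0n$, therefore sum to at most $C\delta$. Since $v_iv_i^T\preceq\ell_i\sum_kv_kv_k^T$, we obtain $\sum_{\mathcal T}v_iv_i^T\preceq C\delta\sum_kv_kv_k^T$. Applying the quadratic form to both sides proves the lemma. ∎

**Lemma 4.** *There is an event $\mathcal E$, determined by the training data and of probability at least $1-Ce^{-\sqrt n}$, on which*
$$\kappa^{-1}\Sigma_i\preceq\hat\Sigma_i\preceq\kappa\Sigma_i\quad\text{for all }i,\qquad\kappa=(1+C\delta)\{1+C(M/K_0^{2\alpha})^{1/2}\}^2 .$$

*Proof.* The $P\xi_t$ are independent, have mean zero, and lie in a space of dimension $p_zK\le2p_zK_0$. Each covariance is at most $C$ times their average $\bar C=P(\Sigma_b+\bar G\otimes S)P$. After standardization by $\bar C$ on this space, their sub-Gaussian norms are bounded, by (A.3).

For each unit direction, Bernstein's inequality bounds the probability of an error exceeding $x\le1$ in the empirical second moment by $2e^{-cNx^2}$. Take a union bound over a $1/4$-net of size at most $9^{p_zK}$ (Vershynin, 2018, Chapter 4). Since $N\delta^2\ge K_0/2$,
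$$\pm\Big\{N^{-1}\sum_t(P\xi_t)^{\otimes2}-\bar C\Big\}\preceq C\delta\,\bar C$$
with probability at least $1-2e^{-K_0}$. The same argument applies to the $P\eta_t$. Note that $K_0\ge\sqrt n$.

If $K<M$, then $K=K_0\le M/2$ and
$$E\|P^\perp\eta_t\|^2=(M-K)\tau+\operatorname{tr}(P^\perp\Sigma_e).$$
The first term is at least $\sigma^2/2$, and the second is at most $C_0n^{-1/2}\le C_0\delta$. The variable $\|P^\perp\eta_t\|^2$ is a sum of squared linear functionals, so its sub-exponential norm is at most $C$ times its mean. Bernstein's inequality gives $|\hat\tau/\tau-1|\le C\delta$ with probability at least $1-2e^{-K_0}$.

Let $\mathcal E$ be the intersection of these events, and put $S^0=P\Sigma_eP+\tau I$. On $\mathcal E$,
$$\pm(\hat S-S^0)\preceq C\delta S^0,\qquad\pm(\hat\Sigma_b-P\Sigma_bP)\preceq C\delta(P\Sigma_bP+I\otimes S^0).$$
Write $\Gamma_i=\Sigma_i-\tau I$ and $\Sigma_i^0=P\Gamma_iP+\tau I$. Because $Z_iZ_i^T\preceq CI$, it follows that $\pm(\hat\Sigma_i-\Sigma_i^0)\preceq C\delta\Sigma_i^0$ for every subject, informative or not. Finally, (A.4) gives $\|P^\perp\Gamma_iP^\perp\|\le CK_0^{-2\alpha}$. Apply Lemma 2 with $t=\tau$. ∎

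Condition on training data in $\mathcal E$. Then $\tilde\beta$ is unbiased, and Lemmas 3 and 4 give
$$\operatorname{cov}(\tilde\beta)\preceq\kappa\hat V,\qquad\hat V\preceq\kappa(1-C\delta)^{-1}V.\tag{B.3}$$
By (2.2), $R_L(\cdot)$ is monotone, and $R_L(tV)\le tR_L(V)$ for $t\ge1$. Projection onto $\Theta$ cannot increase the loss. The conditional risk is therefore at most $\kappa^2(1-C\delta)^{-1}R_L$. Off $\mathcal E$, the loss is bounded because $\hat\beta\in\Theta$. This proves (3.1).

Applying (B.2) to a constant function, with $V^{-1}\preceq CnM\,I$, gives $R_L\ge c/(nM)$. The exponential term is thus negligible in (i) and (ii). Lemma 1 completes the proof. ∎

### Estimation with Rough Loadings

For $1\le j\le M$, let $\Pi_j$ be the orthogonal projection in $\mathbb H$ onto piecewise polynomials of degree less than $\nu$ on $j$ equal bins. It has rank at most $\nu j$, and $\Pi_M=I$.

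On a bin $B$, the Taylor remainder of $\beta$ is at most $Cj^{1/2-\nu}\|\beta^{(\nu)}\|_{L^2(B)}$. Each bin contains between $M/(2j)$ and $2M/j$ grid points. Hence $\|\Pi_j^\perp\beta\|\le Cj^{-\nu}$ on $\Theta$. With $j_*=\min\{M,\lceil(nM)^{1/(2\nu+1)}\rceil\}$,
$$\max_{\Theta}\|\Pi_{j_*}^\perp\beta\|^2+\operatorname{tr}(\Pi_{j_*}V_0)\le C(nM)^{-2\nu/(2\nu+1)}.\tag{B.4}$$

Similarly, $|\Delta_h\beta(s)|^2\le Ch^{2\nu-1}\int_s^{s+\nu h}|\beta^{(\nu)}|^2$. Each point of $[0,1]$ lies in at most $ChM$ of these intervals, so
$$\|\Delta_h\beta\|\le Ch^\nu\quad(\beta\in\Theta).\tag{B.5}$$

**Lemma 5.** *Suppose (R) holds at some lag $h$, not necessarily of order $h_*$. Then*
$$R_L\le C\big\{h^{2(\nu-\alpha)}+(nMh^{2\alpha})^{-1}+\varepsilon/n+(nM)^{-2\nu/(2\nu+1)}\big\}.$$

*Proof.* The pointwise least squares estimator has the form $\bar\beta=\beta+g+D+u$. Here the components of $g$ lie in $\mathcal V$, the term $u$ has mean zero and covariance $V_0$, and
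$$E\|D\|^2+h^{-2\alpha}E\|\Delta_hD\|^2\le C\varepsilon/n .$$
Let $H=(\Delta_h|_{\mathcal V})^+\Delta_h$, where $+$ denotes the Moore–Penrose inverse. Then $H$ is the identity on $\mathcal V$, has bounded rank, and satisfies $\|Hf\|\le Ch^{-\alpha}\|\Delta_hf\|$. The linear estimator $\Pi_j(I-H)\bar\beta$ has error
$$-\Pi_j^\perp\beta+\Pi_j(D+u)-\Pi_jH(\beta+D+u).\tag{B.6}$$
By (B.5), $\|H\beta\|\le Ch^{\nu-\alpha}$. Also $E\|HD\|^2\le C\varepsilon/n$. Since $H$ has bounded rank and $\|\Delta_h\|\le2^\nu$, we have $E\|Hu\|^2\le C(nMh^{2\alpha})^{-1}$. Take $j=j_*$ and use (B.4). ∎

We now construct loadings that are rough at a prescribed small lag $h$. Fix a smooth function $\chi$ with compact support in $(0,1)$ that is positive on $[1/4,3/4]$. For $k\le k_h=\lfloor1/\{(\nu+1)h\}\rfloor$, put
$$\chi_k(s)=\chi\{s/h-(k-1)(\nu+1)\},\qquad\omega_k(s)=\sum_{j=0}^\nu(-1)^j\binom\nu j\chi_k(s-jh).$$
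On the grid, $\omega_k=\Delta_h^T\chi_k$. The $\omega_k$ have disjoint supports, are orthogonal to constants, and have a common squared norm of order $h$. For signs $\epsilon_k\in\{-1,1\}$, define
$$u_\epsilon=\sum_k\epsilon_k\omega_k,\qquad g_\epsilon=c_1(1+h^\alpha u_\epsilon).\tag{B.7}$$

**Lemma 6.** *For a small constant $c_1$, the covariances $\Sigma_b=0$ and $\Sigma_e=g_\epsilon^{\otimes2}$ satisfy (A.4). Moreover, $\|g_\epsilon\|\ge c_1$ and $\|\Delta_hg_\epsilon\|\ge ch^\alpha\|g_\epsilon\|$, uniformly in the signs.*

*Proof.* The even periodic extension of $u_\epsilon$ is smooth and bounded by $C$, and its $\nu$th derivative is bounded by $Ch^{-\nu}$. By Jackson's theorem, it is within $C(jh)^{-\nu}$ of a cosine polynomial of degree less than $j$, uniformly on $[0,1]$. Hence
$$\|P_j^\perp u_\epsilon\|\le C\min\{1,(jh)^{-\nu}\}\le C(jh)^{-\alpha},$$
which gives (A.4). Orthogonality to constants gives $\|g_\epsilon\|\ge c_1$. Finally,
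$$\Big\langle\Delta_hg_\epsilon,\sum_k\epsilon_k\chi_k\Big\rangle=\langle g_\epsilon,u_\epsilon\rangle\ge ch^\alpha,$$
while $\|\sum_k\epsilon_k\chi_k\|$ and $\|g_\epsilon\|$ are bounded. ∎

### Proof of Theorem 2

Sufficiency is Theorem 1(i). For necessity, pass to a subsequence on which $\Omega=M/n^{2\alpha}\to\infty$. Put $\theta=\Omega^{1/(8\alpha+2)}$ and choose a lag $h\asymp(\theta/M)^{1/(2\alpha)}$. Such a lag exists because $2\alpha\ge1$. Then
$$Mh^{2\alpha}\asymp\theta\to\infty,\qquad\theta^2nh\asymp\Omega^{-1/(4\alpha)}\to0.\tag{B.8}$$
Consider the Gaussian models of Lemma 6, with $\sigma^2$ fixed.

*The known-covariance risk.* Since $2(\nu-\alpha)\ge1$, we have $h^{2(\nu-\alpha)}\le h=o(1/n)$. Also $M\ge n$ eventually. Lemma 5 therefore gives $R_*=o(1/n)$, uniformly in the signs.

*Reduction to testing.* Draw the signs independently and uniformly. Let $\beta$ be the constant function $(t,0,\ldots,0)$, with $t\in\{0,c_2n^{-1/2}\}$. The $n'=\sum_iT_i$ error curves are independent and identically distributed Gaussian, given the signs. An orthogonal transformation across curves turns the data into
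$$Y_0=t\sqrt{\mathbb X_{11}}+\zeta_0g_\epsilon+e_0,\qquad Y_j=\zeta_jg_\epsilon+e_j\quad(1\le j<n').$$
Here the $\zeta_j$ are independent standard normal variables, and the $e_j$ are independent Gaussian with covariance $\tau I$.

Reveal $\zeta_1,\ldots,\zeta_{n'-1}$, which can only help the statistician. In the direction $\omega_k$, the data then reduce by sufficiency to
$$A_k=a\epsilon_k+N_k,\qquad B_k=b\epsilon_k+N_k' .$$
The variable $A_k$ comes from the $Y_j$ with $j\ge1$, the variable $B_k$ comes from $Y_0$, and $N_k,N_k'$ are independent standard normal. By (B.7) and (B.8),
$$a^2\le C\theta h\sum_{j\ge1}\zeta_j^2,\qquad b^2\le C\theta h\zeta_0^2 .$$

*The $B_k$ are asymptotically uninformative.* Condition on all the scores and all the $A_k$. The $B_k$ are then independent, with laws
$$\tfrac{1+m_k}2N(b,1)+\tfrac{1-m_k}2N(-b,1),\qquad m_k=\tanh(aA_k).$$
The likelihood ratio of this law to $N(0,1)$ has second moment $\cosh b^2+m_k^2\sinh b^2$. Its Kullback–Leibler divergence is at most the logarithm of this quantity, and hence at most $b^4/2+m_k^2b^2$.

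Given the scores, $Em_k^2=Em_k\epsilon_k=E\tanh(a^2+aN_k)\le a^2$, because $\tanh$ is odd and 1-Lipschitz. Replacing all the $B_k$ by independent standard normal variables thus changes the joint law by a divergence of at most
$$k_hE(b^4/2+a^2b^2)\le C\theta^2nh\to0 .$$

*Conclusion.* After this replacement, the only observation that involves $t$ is $\langle Y_0,1\rangle\sim N(t\sqrt{\mathbb X_{11}},c_1^2+\tau)$, and it is independent of the other observations. Take $c_2$ small. By Pinsker's inequality, the two original mixtures are eventually within total variation distance $1/2$. Le Cam's two-point bound gives a Bayes risk of at least $c/n$ for every estimator. Dividing by $R_*=o(1/n)$ shows that $\mathcal P_{n,M}\to\infty$. ∎

### Proof of Theorem 3

Since $\Sigma_i\succeq I\otimes S$, and since $V$ is at most the covariance of pointwise least squares,
$$\mathbb X^{-1}\otimes\Sigma_e\preceq V^\circ\preceq\mathbb X^{-1}\Big(\sum_iX_i^T\Gamma_iX_i\Big)\mathbb X^{-1}.\tag{B.9}$$
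By (A.1) and (A.4), it follows that
$$\operatorname{tr}V^\circ\le C/n,\qquad\operatorname{tr}(P_k^\perp V^\circ)\le Ck^{-2\alpha}/n.\tag{B.10}$$

Fix $k\le M$ and put $A=P_kV^\circ P_k$. A cosine polynomial with coefficients $f_j$ has squared Sobolev norm at most $C\sum_j(1+j)^{2\nu}|f_j|^2$. Summing (B.10) over dyadic blocks of frequencies gives
$$\operatorname{tr}(\mathcal AA)\le Ck^{2(\nu-\alpha)}/n .$$
Thus $Q=tA$ is admissible for the radius $r/\pi$, with $1/t=Ck^{2(\nu-\alpha)}/n$.

Next, $V_0\succeq c(nM)^{-1}I$. Lemma 2 and (B.10) give $V\succeq t'A$, where
$$1/t'=(1+\sqrt{\lambda_k})^2,\qquad\lambda_k=CMk^{-2\alpha}1(k<M).$$
From the definition of $\Phi$, we have $\Phi(tA,V)\ge\operatorname{tr}A/(1/t+1/t')$. Lemma 1 now yields
$$R_*\ge\frac{\operatorname{tr}(P_kV^\circ)}{(1+\sqrt{\lambda_k})^2+Ck^{2(\nu-\alpha)}/n}.\tag{B.11}$$

(i) Choose integers $k'$ with $M^{1/(2\alpha)}\ll k'\ll n^{1/\{2(\nu-\alpha)\}}$, and take $k=\min(k',M)$. The denominator in (B.11) tends to one. By (B.10), the numerator is $\operatorname{tr}V^\circ-o(1/n)$.

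Conversely, take $F=\Pi_{j_*}$ in (2.2). By (B.4), $R_L\le\operatorname{tr}V^\circ+C(nM)^{-2\nu/(2\nu+1)}$, and the last term is $o(1/n)$. Since $\alpha/(\nu-\alpha)\le2\alpha$, Theorem 1(ii) applies and gives the claim for $\hat\beta$.

(ii) Taking $F=I$ gives $R_L\le C/n$. For the lower bound, take $k=\min(M,\lceil1/h_*\rceil)$. By (B.9) and (A.4), the numerator of (B.11) is at least $c/n$ for large $n$. The denominator is at most $C\{1+(nM)^{1-\alpha/\nu}/n\}$. Hence $R_*\ge c\varrho_{n,M}$.

(iii) Apply Lemma 5 with $h\asymp h_*$. Its first two terms have order $(nM)^{-(1-\alpha/\nu)}=\varrho_{n,M}$. Its last term is smaller, because $\alpha\ge1/2$. In this range $M\ge n^{1/(2\nu-1)}$, so $h_*\ge1/M$ and a lag in $[h_*,2h_*]$ exists. Lemma 6 supplies the required covariance. ∎

### Proof of Theorem 4

We use the standard description of $\mathcal H_i$. A continuous function $g$ belongs to it, with norm at most $t$, exactly when $(\int a^Tg)^2\le t^2\operatorname{var}(\int a^TU_i)$ for all continuous $a$. Equivalently, the same inequality holds for all finite linear combinations of point evaluations. We also use
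$$\langle f,V^{-1}f\rangle=\sum_i\sup_{a\ne0}\frac{\langle a,X_if\rangle^2}{\operatorname{var}\langle a,y_i\rangle}.\tag{B.12}$$

(i) Suppose $0\ne f\in\Theta$ and $X_if\in\mathcal H_i$ for all $i$. Then (B.12) is at most $\sum_i\|X_if\|_{\mathcal H_i}^2$. By (B.2) and Lemma 1, $R_*$ is bounded away from zero for large $M$.

Conversely, suppose $R_L\ge c$ along a sequence $M\to\infty$. Take a maximizing $Q$ and the corresponding $A$ in (B.1). Then $\operatorname{tr}A\ge c$, $A\preceq Q$ and $A\preceq V$. Since $\operatorname{tr}(\Pi_j^\perp Q)\le Cj^{-2\nu}$, we have $\operatorname{tr}(\Pi_jA)\ge c/2$ for a fixed large $j$. The largest eigenvalue of $A$ is therefore bounded below.

A suitably scaled leading eigenvector $f_M$ satisfies $f_M^{\otimes2}\preceq A$ and $\|f_M\|\ge c'$. Consequently $f_M\in\Theta$ and $\langle f_M,V^{-1}f_M\rangle\le1$. Extend each $f_M$ to a member of the Sobolev ball. By compactness, a subsequence converges uniformly to a nonzero $f\in\Theta$.

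For each continuous $a$, (B.12) gives $\langle a,X_if_M\rangle^2\le\operatorname{var}\langle a,y_i\rangle$. Let $M\to\infty$. The contribution of the measurement errors vanishes, and we obtain $(\int a^TX_if)^2\le\operatorname{var}(\int a^TU_i)$. Thus $X_if\in\mathcal H_i$ for every $i$.

(ii) Let $g$ be the given function, scaled to have Sobolev norm at most $r$. Put $f=n^{-1/2}(g,0,\ldots,0)$. Since $V^{-1}\preceq\mathbb X\otimes S^{-1}$, the form $\langle f,V^{-1}f\rangle$ is bounded uniformly in $n$ and $M$. Apply (B.2) and Lemma 1. ∎

### Proof of Theorem 5

Anderson's (1955) inequality implies that increasing the covariance of a centered Gaussian vector cannot increase its probability of lying in a symmetric convex set. Hence $w(\cdot)$ is monotone. Clearly also $w(tV)\le\sqrt t\,w(V)$ for $t\ge1$.

Under the stated conditions, $\kappa\le1+C\delta\le1+\sqrt\delta$ for large $n$. Condition on training data in $\mathcal E$. By (B.3), $\tilde\beta-\beta$ is centered Gaussian with covariance at most $(1+\sqrt\delta)\hat V$. Anderson's inequality gives conditional coverage of at least $1-\gamma$. The second part of (B.3) gives $\hat w\le(1+C\sqrt\delta)w(V)$. Lemma 4 now proves both probability bounds.

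For the last claim, use the estimator in Lemma 5 with $j=\lceil1/h_*\rceil\le M$. For polynomials of degree less than $\nu$ on equispaced points, the maximum and root mean square norms are equivalent, uniformly in the number of points. It follows that
$$\|\Pi_jf\|_\infty\le C\|f\|_\infty,\qquad\|\Pi_j^\perp\beta_l\|_\infty\le Cj^{1/2-\nu},\qquad\operatorname{var}(\Pi_ju_l)(s_m)\le Cj/(nM).$$
The operator $H$ takes values in $\mathcal V$, where $\|\cdot\|_\infty\le C\|\cdot\|$.

In (B.6), with $D=0$, the worst-case bias is therefore at most $C(j^{1/2-\nu}+h_*^{\nu-\alpha})\le C\varrho_{n,M}^{1/2}$. By the Gaussian maximal inequality, the expected maximum of the random part is at most
$$C\{j\log(2M)/(nM)\}^{1/2}+C\varrho_{n,M}^{1/2}\le C(\varrho_{n,M}\log n)^{1/2}.$$
Markov's inequality bounds its $(1-\gamma)$ quantile by $1/\gamma$ times this quantity.

This linear estimator of $\beta_l$ has mean $F\beta$ for some $F$, and its covariance is at least $FVF^T$. A last application of Anderson's inequality gives $w(V)\le C_\gamma(\varrho_{n,M}\log n)^{1/2}$. ∎
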